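\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round,authoryear]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\G}{\mathbf G}
\numberwithin{equation}{section}

\title{Sharp Lower Bounds for Cohort Spillovers in Staggered Difference-in-Differences with a Misspecified Exposure Mapping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much of the estimated spillover of an adoption cohort remains valid when the exposure mapping is wrong.
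The effect compares the realized rollout with one in which that cohort is withheld.
Evaluating a misspecified outcome regression at the counterfactual exposure can overstate this effect by any factor or reverse its sign, even with i.i.d.\ adoption and monotone spillovers.
We show that the same regression bounds the true effects from below, for every mapping and every range of interference.
Under independent adoption, we derive the sharp joint lower bounds for all cohorts given the distribution of the fitted values.
In particular, the cohort spillovers sum to at least the cumulative entropy of that distribution.
When adoption hazards are proportional and spillovers depend on current adoption, the bound for one cohort replaces the counterfactual exposure distribution by a power of the realized one.
We also show that a thresholded weighted index protects against overstatement if and only if it is equivalent to an unweighted count.
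\end{abstract}

\section{Introduction}

When a policy is rolled out in waves and its effects cross unit boundaries, one measure of a wave's contribution is what would have been lost without it.
\citet{tagawa} gives a difference-in-differences (DID) analysis of this comparison.
The researcher specifies an exposure mapping and computes each unit's realized exposure $H^1$ and its exposure $H^0$ when cohort $g$ is withheld.
Outcome changes of never-treated units are regressed on $H^1$, and the fit is evaluated at $H^0$.
This plug-in formula identifies the spillover effect under parallel trends if outcomes depend on other units only through the mapping.

A radius or a decay rate chosen by the researcher will rarely meet that requirement.
If the counterfactual removes the entire policy and spillovers are monotone, the error has a known direction.
Units classified as unexposed receive some spillover, so the formula understates the effect.
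Withholding one cohort is different, because the other cohorts remain in place.
The formula must then decide how much of the observed exposure gradient belongs to cohort $g$, and it takes that decision from the mapping.
We give an example in which the true spillover is $0.10$ and the formula returns $0.34$ or $-0.14$, depending on which neighbor matters.

We determine what the regression guarantees when the mapping is arbitrary.
Let $F$ be the distribution function of the fitted values among never-treated units, and let $\tau_g$ be the true spillover of cohort $g$.
Suppose that parallel trends holds, that units adopt independently, and that adoption weakly raises the mean outcomes of other units.
With $K$ cohorts,
\begin{equation}\label{eq:intro1}
\sum_g\tau_g\ \ge\ K\int\{F(c)^{1-1/K}-F(c)\}\,dc\ \ge\ \int F(c)\log\frac1{F(c)}\,dc,
\end{equation}
where the integrals run over the range of the fitted values.
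The adoption probabilities, the true network, and the dependence of spillovers on time since adoption may all be unknown.
If hazards are proportional and spillovers depend only on who has adopted, each cohort has its own bound,
\begin{equation}\label{eq:intro2}
\tau_g\ \ge\ \int\{F(c)^{1-\lambda_g}-F(c)\}\,dc,
\end{equation}
where $\lambda_g$ is the cohort's share of the cumulative adoption hazard.

Both inequalities follow from a description of the lower frontier of the vector $(\tau_g)_g$, which we also obtain for spillovers that accumulate over time.
Every point of the frontier is a limit of models with i.i.d.\ adoption, so no larger continuous bound can be computed from $F$ and the hazard shares.
Knowing the distribution of $H^0$ does not improve \eqref{eq:intro2} either.
The form of the mapping can help.
Under i.i.d.\ adoption and spillovers from current adoption, the plug-in formula based on an unweighted count never overstates the effect, and no other thresholded weighted index has this property.

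\subsection*{Related literature}

Exposure mappings are developed by \citet{manski} and \citet{aronow} and are used in DID by \citet{butts}, \citet{xu}, and \citet{tagawa}.
\citet{savje} studies exposure contrasts under misspecification, and \citet{park} study the associated pseudo-true estimands.
\citet{auerbach} show that such contrasts need not measure the effect of a policy.
\citet{loomba} bound policy values when the mapping is correct but exposure probabilities differ across units.

The closest results concern signs.
\citet{leung26} proves that contrasts between count exposures preserve the sign of unit-level effects under independent assignment.
His Remark~4 shows that a weighted sum can reverse it, and Example~\ref{ex:index} uses the same failure of ordering.
We bound the magnitude of a policy effect, and the bound holds for every mapping.
\citet{eckles} use monotonicity to sign the bias for the effect of treating everyone, and \citet{choi} combines it with a possibly wrong mapping to obtain confidence bounds in experiments.
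\citet{schroeder} derive bounds from a sensitivity model for the misspecification, whereas ours have no sensitivity parameter.
Under partial interference, policy effects can instead be identified from the full assignment vector of each cluster \citep{li}.

The proofs rest on inequalities for the probability of a monotone event after a cohort is removed.
The one behind \eqref{eq:intro2} is classical in reliability theory \citep{bem}.
Dynamic spillovers require two further inequalities, Lemmas~\ref{lem:star} and~\ref{lem:ordered}, which we have not seen elsewhere.
The first has the form of the inequality of \citet{lw}, although the cohorts are not independent.
The proof of the second discretizes the entropy representation for Poisson processes used by \citet{klartag}.
The power in \eqref{eq:intro2} is the proportional hazards transform of \citet{wang}, and the last term in \eqref{eq:intro1} is the cumulative entropy of \citet{dicrescenzo}.

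Section~\ref{sec:setup} introduces the effects, Section~\ref{sec:id} states the bounds, and Section~\ref{sec:est} discusses their estimation.
The appendices contain the proofs.

\section{Setup}\label{sec:setup}

\subsection{Framework}

Units $i=1,\dots,N$ adopt an absorbing treatment at dates $G_i\in\{2,\dots,T\}\cup\{\infty\}$.
Potential outcomes are $Y_{it}(g_i,\mathbf g_{-i})$, and $Y_{it}=Y_{it}(G_i,\G_{-i})$ is observed.
The outcome $Y_{i1}$ does not depend on adoption, and $\Delta Y_{it}=Y_{it}-Y_{i1}$.
Fix a date $t\ge2$, and let $\mathcal K=\{2,\dots,t\}$ contain the $K=t-1$ cohorts treated by then.
Outcomes at $t$ do not anticipate later adoption by other units, so entries of $\mathbf g_{-i}$ after $t$ are recorded as $\infty$.

All probabilities are conditional on the network and on predetermined covariates.
We work within one covariate stratum $I\subseteq\{1,\dots,N\}$; the bounds can then be averaged over strata.
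The symbols $\E_g$ and $\E_\infty$ denote expectations for a unit drawn uniformly from $I$, conditional on $G_i=g$ and $G_i=\infty$, and $\Pr_\infty$ is defined likewise.
Spillovers may come from units outside $I$.

The researcher chooses functions $h_{it}$ with finitely many values and computes $H^1_{it}=h_{it}(\G_{-i})$.
We place no restriction on how these functions relate to potential outcomes.

\subsection{Policy effects}

Let $\G^{0,g}$ be the profile obtained from $\G$ by replacing every entry equal to $g$ by $\infty$, and let $H^{0,g}_{it}=h_{it}(\G^{0,g}_{-i})$.
The spillover of cohort $g$ on never-treated units is
\[
\tau_g=\E_\infty\big[Y_{it}(\infty,\G_{-i})-Y_{it}(\infty,\G^{0,g}_{-i})\big],
\]
and $\tau=(\tau_g)_{g\in\mathcal K}$.
The total and switching effects for the cohort itself are
\begin{align*}
\tau^{TE}_g&=\E_g\big[Y_{it}(g,\G_{-i})-Y_{it}(\infty,\G^{0,g}_{-i})\big],\\
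\tau^{SW}_g&=\E_g\big[Y_{it}(g,\G_{-i})-Y_{it}(\infty,\G_{-i})\big].
\end{align*}
None of these definitions involves the mapping.
When the mapping is correct, they agree with $\tau^{SP}_\infty(g,l)$, $\tau^{TE}(g,l)$, and $\tau^{SW}(g,l)$ in \citet{tagawa} for the withholding scenario and $l=t-g$.

\section{Identification}\label{sec:id}

\subsection{The plug-in formula under misspecification}

Let $m(h)=\E_\infty[\Delta Y_{it}\mid H^1_{it}=h]$.
Merge states with equal values of $m$, and label the states of positive probability $1,\dots,J$ so that their fitted values satisfy $m_1<\dots<m_J$.
For $k<J$, define
\[
d_k=m_{k+1}-m_k,\qquad F_k=\Pr\nolimits_\infty(H^1_{it}\le k),\qquad F^{0,g}_k=\Pr\nolimits_\infty(H^{0,g}_{it}\le k).
\]
When $H^{0,g}_{it}$ takes values among these states, the plug-in formula for $\tau_g$ is
\begin{equation}\label{eq:plugin}
\tau_g^{PI}=\E_\infty[m(H^1_{it})-m(H^{0,g}_{it})]=\sum_{k<J}d_k(F^{0,g}_k-F_k).
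\end{equation}

\begin{example}[A coarsened weighted index]\label{ex:index}
Units independently adopt before $t$ with probability $0.4$ and at $g=t$ with probability $0.1$.
A unit has two near neighbors, with adoption indicators $D_1$ and $D_2$, and $n$ remote neighbors, of which a share $\bar D$ has adopted.
The researcher cuts the index $3D_1+2D_2+10\bar D$ into four states at $5.5$, $7.5$, and $8.5$.

As $n\to\infty$, the pairs $(D_1,D_2)=(0,0),(0,1),(1,0),(1,1)$ give index values $5,7,8,10$.
Each pair has its own state, with probability $1/4$.
After cohort $g$ is withheld, the same pairs give $4,6,7,9$, so $(1,0)$ falls into the state that $(0,1)$ occupies in the data.
If $\Delta Y_{it}=D_1$, then $\E_\infty[m(H^{0,g}_{it})]\to0.4^2$.
If $\Delta Y_{it}=D_2$, the limit is $1-0.6^2$.
The limiting effects are as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
Outcome change & True effect & Plug-in formula & Bound \eqref{eq:intro2}\\
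\midrule
$D_1$ & $0.10$ & $0.34$ & $0.10$\\
$D_2$ & $0.10$ & $-0.14$ & $0.10$\\
\bottomrule
\end{tabular}
\end{center}
Overlap holds in both cases, and the regression fits the realized outcomes perfectly in the limit.
\end{example}

\subsection{Identification assumptions}

\begin{assumption}[Parallel trends]\label{as:pt}
For each $i\in I$ there is a nonrandom function $y_i$ such that $\E[Y_{it}(\infty,\mathbf g_{-i})-Y_{i1}\mid\G]=y_i(\mathbf g_{-i})$ for every $\mathbf g_{-i}$.
\end{assumption}

Assumption~\ref{as:pt} allows adoption to depend on outcome levels.
It is stated for each profile because exposure states no longer index potential outcomes.
We call $y_i$ the response of unit $i$.

\begin{assumption}[Comparable units]\label{as:comp}
The law of $(G_i,H^1_{it})$ is the same for all $i\in I$, and $\Pr(G_i=\infty)>0$.
\end{assumption}

Assumption~\ref{as:comp} requires the covariates to account for differences in exposure probabilities.
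Without it, $m$ could vary across states merely because they contain different units.

\begin{assumption}[Monotone spillovers]\label{as:mono}
Replacing any entry of $\mathbf g_{-i}$ by $\infty$ does not increase $y_i(\mathbf g_{-i})$.
\end{assumption}

For an outcome such as mortality, Assumption~\ref{as:mono} is applied to $-Y_{it}$.
It allows interactions of any order and range, and effects that grow or fade with time since adoption.
We also consider two special cases.
A monotone response is \emph{accumulating} if it is nonincreasing in each adoption date.
It is \emph{current} if it depends only on the set of units that have adopted by $t$.

\begin{assumption}[Independent adoption]\label{as:ind}
The dates $G_1,\dots,G_N$ are independent.
\end{assumption}

The laws of the dates may be different and unknown.
Section~\ref{sec:alt} allows some forms of dependence.
The next assumption is used only for the two special cases.

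\begin{assumption}[Proportional hazards]\label{as:ph}
There are $r_j\in[0,\infty)$ and $\lambda_g>0$, with $\sum_{g\in\mathcal K}\lambda_g=1$, such that $\Pr(G_j>s)=\exp(-r_j\Lambda_s)$ for all $j$ and $s\in\mathcal K$, where $\Lambda_s=\sum_{g\le s}\lambda_g$.
\end{assumption}

The bounds do not use the $r_j$.
The shares follow from the adoption rates in any stratum in which adoption occurs, since $\Lambda_s=\log\Pr(G_i>s)/\log\Pr(G_i>t)$.

\subsection{Identification results}

Under independent adoption, the effect of own treatment does not require a correct mapping \citep{sah,xu,owusu}.
We record this known fact because it transfers every bound on $\tau_g$ to the total effect.

\begin{prop}[Switching and total effects]\label{prop:sw}
Under Assumptions~\ref{as:pt}, \ref{as:comp}, and \ref{as:ind}, if $\Pr(G_i=g)>0$, then $\tau^{SW}_g=\E_g[\Delta Y_{it}-m(H^1_{it})]$ and $\tau^{TE}_g=\tau^{SW}_g+\tau_g$.
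\end{prop}

\begin{proof}
The pair $(i,\G_{-i})$ has the same law given $G_i=g$ as given $G_i=\infty$.
Hence $\E_g[y_i(\G_{-i})]=\E_\infty[m(H^1_{it})]=\E_g[m(H^1_{it})]$ and $\E_g[y_i(\G_{-i})-y_i(\G^{0,g}_{-i})]=\tau_g$.
\end{proof}

The bounds divide each step of the regression among the cohorts.
The admissible divisions for monotone, accumulating, and current responses are
\begin{gather*}
\mathcal S^M=\Big\{\theta\in\mathbb R_+^{\mathcal K}:\sum_g\theta_g=1\Big\},\\
\mathcal S^A=\{\theta\in\mathcal S^M:\theta_g/\lambda_g\text{ is nonincreasing in }g\},\qquad
\mathcal S^C=\{\lambda\}.
\end{gather*}
For each of these sets $\mathcal S$, define
\[
\Theta(\mathcal S)=\Big\{v\in\mathbb R^{\mathcal K}:\text{for some }\theta^1,\dots,\theta^{J-1}\in\mathcal S,\ \
v_g\ge\sum_{k<J}d_k\big(F_k^{1-\theta^k_g}-F_k\big)\text{ for all }g\Big\}.
\]

\begin{theorem}[Joint lower bounds]\label{thm:bounds}
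Suppose Assumptions~\ref{as:pt}--\ref{as:ind} hold.
\begin{enumerate}
\item[(i)] $\tau\in\Theta(\mathcal S^M)$.
\item[(ii)] If Assumption~\ref{as:ph} holds and the responses are accumulating, then $\tau\in\Theta(\mathcal S^A)$.
\item[(iii)] If Assumption~\ref{as:ph} holds and the responses are current, then $\tau\in\Theta(\mathcal S^C)$.
\end{enumerate}
Passing to a finer mapping that satisfies Assumption~\ref{as:comp} can only shrink these sets.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

All mappings therefore bound the same vector $\tau$, and the sets obtained from several radii or indices can be intersected.
The next result shows that nothing more follows from the distribution of the fitted values.

\begin{theorem}[Sharpness]\label{thm:sharp}
Fix $m_1<\dots<m_J$, $0<F_1<\dots<F_{J-1}<1$, and positive shares $\lambda$.
Let $\mathcal S$ be $\mathcal S^M$, $\mathcal S^A$, or $\mathcal S^C$, and let $v\in\Theta(\mathcal S)$.
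There is a sequence of models satisfying Assumptions~\ref{as:pt}--\ref{as:ph}, with i.i.d.\ adoption dates, shares $\lambda$, and responses in the corresponding class, such that the fitted values are $m_k$, $\Pr_\infty(H^1_{it}\le k)\to F_k$ for each $k$, and $\lim\tau_g\le v_g$ for each $g$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

In the extremal models, the outcome is determined by the closest of several rings that contains an adopter.
The radii may depend on the adopter's cohort.

Several consequences have closed forms.
For $x\in[0,1]$, let
\begin{equation}\label{eq:B}
B(x)=\sum_{k<J}d_k(F_k^{1-x}-F_k),\qquad \mathcal E=\sum_{k<J}d_kF_k\log(1/F_k).
\end{equation}

\begin{cor}[Closed-form bounds]\label{cor:closed}
In the three cases of Theorem~\ref{thm:bounds}, respectively,
\[
\sum_{g\in\mathcal K}\tau_g\ge KB(1/K)\ge\mathcal E,\qquad
\sum_{g\le s}\tau_g\ge\Lambda_s\mathcal E\ \text{ for all }s\in\mathcal K,\qquad
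\tau_g\ge B(\lambda_g)\ge\lambda_g\mathcal E.
\]
The bounds $KB(1/K)$ and $B(\lambda_g)$ are sharp in the sense of Theorem~\ref{thm:sharp}.
\end{cor}

\begin{proof}
For $u\in(0,1)$, the function $x\mapsto u^{1-x}-u$ is convex and is at least $xu\log(1/u)$.
Convexity shows that $\sum_g(u^{1-\theta_g}-u)$ is minimized over $\mathcal S^M$ at equal shares.
Every $\theta\in\mathcal S^A$ satisfies $\sum_{g\le s}\theta_g\ge\Lambda_s$, because the nonincreasing sequence $\theta_g/\lambda_g$ has mean one under the weights $\lambda$.
\end{proof}

Suppose, for example, that half of the never-treated units are classified as exposed and that their mean outcome change exceeds that of the others by $d$.
The cohort spillovers then sum to at least $d(\log2)/2\approx0.347d$, whatever rule was used for the classification.
In Example~\ref{ex:index}, $\lambda_g=\log1.2/\log2$, which gives $B(\lambda_g)=0.10$.
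Some restriction on dynamics is needed to bound a single cohort.
If $K\ge2$, case (i) permits $\tau_g=0$ for any given $g$.

The bound $B(\lambda_g)$ is \eqref{eq:plugin} with $F_k^{0,g}$ replaced by $F_k^{1-\lambda_g}$.
Under Assumptions~\ref{as:comp}, \ref{as:ind}, and~\ref{as:ph}, every mapping that is a nondecreasing function of the set of adopters satisfies $F^{0,g}_k\ge F_k^{1-\lambda_g}$, by Lemma~\ref{lem:ordered}.
The resulting excess of the plug-in formula over the bound can be entirely spurious.

\begin{prop}[Counterfactual exposures do not improve the bound]\label{prop:h0}
Fix $m$, $F$, and $\lambda$ as in Theorem~\ref{thm:sharp}, with $K\ge2$.
Fix a cohort $g$ and numbers $F^0_1\le\dots\le F^0_{J-1}\le1$ with $F^0_k\ge F_k^{1-\lambda_g}$.
There is a sequence of models satisfying Assumptions~\ref{as:pt}--\ref{as:ph}, with i.i.d.\ adoption, current responses, and a mapping that is nondecreasing in the set of adopters, along which $(m_k,F_k,F^{0,g}_k)_k$ converges to the given values and $\tau_g\to B(\lambda_g)$.
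\end{prop}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

With $F^0_k=1$ for all $k$, the plug-in formula credits cohort $g$ with the spillover of the whole policy.
Since $B(\lambda_g)\to0$ as $\lambda_g\to0$, the factor of overstatement is unbounded.

\begin{remark}
Sharpness is relative to the quantities that enter the regression formula.
A researcher who knows the adoption probabilities can learn more by reweighting entire neighborhood profiles, at a variance that generally grows exponentially with the number of neighbors.
\end{remark}

\subsection{Mappings for which the plug-in formula is conservative}

Consider one unit with $n$ neighbors whose adoption dates are i.i.d.
Each adopts by $t$ with probability $p$, and with probability $p_0$ after cohort $g$ is withheld.
Let $D_j=\1\{G_j\le t\}$.
Call a mapping \emph{conservative} if $\tau^{PI}_g\le\tau_g$ for all $0<p_0<p<1$ and all current responses.

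\begin{theorem}[Counts and weighted indices]\label{thm:count}
Suppose Assumption~\ref{as:pt} holds.
\begin{enumerate}
\item[(i)] For any set $W$ of neighbors, a mapping that groups the count $\sum_{j\in W}D_j$ into intervals is conservative and satisfies $\tau^{PI}_g\ge0$.
\item[(ii)] A nonconstant mapping $\1\{\sum_jw_jD_j>c\}$ with $w_j\ge0$ is conservative if and only if it equals $\1\{\sum_{j\in W}D_j\ge k\}$ for some $W$ and $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

The indicator of any adopter within a radius is thus conservative in this setting, even if the radius is wrong.
Distance weights lose the guarantee as soon as they produce a classification that no count can produce.

\subsection{Alternative assumptions on adoption}\label{sec:alt}

Assumption~\ref{as:ind} cannot simply be dropped.
Suppose that two neighbors either adopt at two different fixed dates or both never adopt, and that the response and the mapping both indicate whether either has adopted.
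Then $\mathcal E>0$, but every $\tau_g$ is zero.
The bounds do extend to clustered waves and to fixed cohort sizes.

\begin{prop}[Dependent adoption]\label{prop:dep}
Suppose Assumptions~\ref{as:pt}--\ref{as:mono} hold.
\begin{enumerate}
\item[(i)] Let $O_2,\dots,O_T$ be independent random sets of units with arbitrary laws, and let $G_j=\min\{s:j\in O_s\}$, with $\min\varnothing=\infty$. If the responses are accumulating, then $\tau\in\Theta(\mathcal S^M)$.
\item[(ii)] Let adoption dates be assigned by a uniform random permutation with fixed cohort sizes $N_s$. If the responses are current, then $\tau_g\ge B(N_g/\sum_{s\in\mathcal K}N_s)$.
\end{enumerate}
\end{prop}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\section{Estimation and inference}\label{sec:est}

The bounds use the shares and mean outcome changes of never-treated units in each state, together with the hazard shares.
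For inference it is convenient to list the states in an order fixed in advance and to compute \eqref{eq:B} in that order, allowing $d_k\le0$.
Lemma~\ref{lem:reg} holds for every order, so $B(\lambda_g)$ and $KB(1/K)$ remain valid bounds.
Let $\eta_N$ collect $(m_k)_k$, $(F_k)_k$, and $\lambda_g$.
Write $b(\eta_N)=B(\lambda_g)$, and let $\widehat\eta$ be the sample analogue of $\eta_N$.

\begin{cor}[Lower confidence limit]
Suppose the conditions of Theorem~\ref{thm:bounds}(iii) hold, $J$ is fixed, and $\eta_N\to\eta$ with positive limiting state probabilities.
Suppose $\sqrt N(\widehat\eta-\eta_N)\xrightarrow{d}\mathcal N(0,\Gamma)$ and $\widehat\Gamma\xrightarrow{p}\Gamma^+$, where $\Gamma^+-\Gamma$ is positive semidefinite and $\nabla b(\eta)^\top\Gamma\nabla b(\eta)>0$.
Then, for $\alpha<1/2$,
\[
\liminf_N\Pr\Big(\tau_g\ge b(\widehat\eta)-z_{1-\alpha}\big\{\nabla b(\widehat\eta)^\top\widehat\Gamma\,\nabla b(\widehat\eta)/N\big\}^{1/2}\Big)\ge1-\alpha.
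\]
The same holds for $\sum_g\tau_g$, with $b=KB(1/K)$, under the conditions of Theorem~\ref{thm:bounds}(i).
\end{cor}

\begin{proof}
The function $b$ is continuously differentiable near $\eta$.
The delta method gives the stated coverage for $b(\eta_N)$, which does not exceed the target.
\end{proof}

We assume the normal limit and the covariance estimator here.
They require weak dependence, which the identification results do not; see \citet{leung22} and Section~5 of \citet{tagawa} for conditions of this type.

\section{Conclusion}

The effect of withholding a cohort can be defined without an exposure mapping, but its plug-in formula relies on the mapping to divide spillovers among cohorts.
Under monotone spillovers and independent adoption, any mapping still gives lower bounds on the true effects.
These bounds are sharp given the distribution of the fitted values.
They restrict the sum over cohorts under arbitrary dynamics, the partial sums when effects accumulate, and each cohort when only current adoption matters.
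The last two conclusions use proportional hazards.
Reporting the bound beside a plug-in estimate shows how much of that estimate holds regardless of the mapping.

\appendix

\section{Inequalities for withheld cohorts}\label{app:ineq}

In this appendix, $\G=(G_1,\dots,G_n)$ has independent entries in $\Omega=\mathcal K\cup\{\infty\}$.
For $\mathcal D\subseteq\Omega^n$, write
\[
u=\Pr(\G\in\mathcal D),\qquad u_g=\Pr(\G^{0,g}\in\mathcal D).
\]

\begin{lemma}\label{lem:star}
Suppose $\mathcal D$ is closed under replacing an entry by $\infty$, and $0<u<1$.
Then $\prod_gu_g\ge u^{K-1}$, and there is $\theta\in\mathcal S^M$ with $u_g\ge u^{1-\theta_g}$ for all $g$.
\end{lemma}

\begin{proof}
If $K=1$, every entry of $\G^{0,g}$ is $\infty$, so $u_g=1$.
Let $K\ge2$.
We first show that a random vector $V\in[0,1]^{\mathcal K}$ with $\max_gV_g=1$ almost surely satisfies
\begin{equation}\label{eq:holder}
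\Big(\E\prod_gV_g^{1/(K-1)}\Big)^{K-1}\le\prod_g\E V_g.
\end{equation}
Let $1=V_{(1)}\ge\dots\ge V_{(K)}$ be the ordered entries.
H\"older's inequality applied to $V_{(2)},\dots,V_{(K)}$ bounds the left side by $\prod_{k=1}^K\E V_{(k)}$.
The sum of any $k$ of the numbers $\E V_g$ is at most $\E V_{(1)}+\dots+\E V_{(k)}$, with equality for $k=K$.
Thus $(\E V_{(k)})_k$ majorizes $(\E V_g)_g$.
The product is Schur-concave on $\mathbb R_+^K$, which gives \eqref{eq:holder}.

We now prove $\prod_gu_g\ge u^{K-1}$, for all values $u\in[0,1]$, by induction on $n$.
The cases $n=0$ and $u=0$ are trivial.
Let $\widetilde\G=(G_1,\dots,G_{n-1})$, and for $s\in\Omega$ define
\[
\mathcal D_s=\{\mathbf g:(\mathbf g,s)\in\mathcal D\},\qquad
f(s)=\Pr(\widetilde\G\in\mathcal D_s),\qquad
f_g(s)=\Pr(\widetilde\G^{0,g}\in\mathcal D_s).
\]
Each $\mathcal D_s$ has the closure property and is contained in $\mathcal D_\infty$.
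Hence $f_g(s)\le f_g(\infty)$ and $f_g(\infty)\ge f(\infty)\ge u>0$.
Put $V_g=f_g(G_n^{0,g})/f_g(\infty)\in[0,1]$ and $C=\prod_gf_g(\infty)$.
Whatever the value of $G_n$, some $g$ has $G_n^{0,g}=\infty$, so $\max_gV_g=1$.
The induction hypothesis gives
\[
f(G_n)^{K-1}\le\prod_gf_g(G_n)\le\prod_gf_g(G_n^{0,g})=C\prod_gV_g.
\]
By independence, $u=\E f(G_n)$ and $u_g=f_g(\infty)\E V_g$.
Inequality \eqref{eq:holder} now yields $u^{K-1}\le C\prod_g\E V_g=\prod_gu_g$.

Finally, the numbers $\log(u_g/u)/\log(1/u)$ are nonnegative and sum to at least one.
Dividing them by their sum gives $\theta$.
\end{proof}

\begin{lemma}\label{lem:ordered}
Suppose Assumption~\ref{as:ph} holds, $\mathcal D$ is closed under increasing an entry, and $0<u<1$.
Then there is $\theta\in\mathcal S^A$ with $u_g\ge u^{1-\theta_g}$ for all $g$.
If membership in $\mathcal D$ depends only on the set of finite entries, one may take $\theta=\lambda$.
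\end{lemma}

\begin{proof}
\emph{Step 1: generating the rollout by offers.}
Let $R=\sum_jr_j$, take an integer $L>2R$, and put $\varepsilon=1/L$.
Under a law $P$, let $\xi_1,\dots,\xi_L$ be i.i.d.\ draws.
A draw is the offer $(j,s)$ with probability $\varepsilon r_j\lambda_s$, for $s\in\mathcal K$, and is otherwise blank.
A sequence $\xi$ generates the profile in which each unit adopts at the earliest date offered to it, or never if it has no offer.
As $L\to\infty$, the numbers of offers converge to independent Poisson variables with means $r_j\lambda_s$, so this profile converges in law to $\G$.

Let $A$ be the set of sequences whose profile lies in $\mathcal D$.
It is closed under blanking an offer and under postponing its date.
Let $T_g$ blank all offers with date $g$.
Applying $T_g$ delays the members of cohort $g$ and changes no other adoption date, and withholding delays those members to $\infty$.
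Therefore
\begin{equation}\label{eq:limits}
P(A)\to u,\qquad \limsup_LP(T_g\xi\in A)\le u_g.
\end{equation}

\emph{Step 2: the relative entropy of one draw.}
Let $Q=P(\cdot\mid A)$, and fix a history $\xi_{<b}$ of positive $Q$-probability.
Define
\[
\gamma_{js}=\frac{P(A\mid\xi_{<b},\ \xi_b=(j,s))}{P(A\mid\xi_{<b},\ \xi_b\text{ blank})}.
\]
By the closure properties of $A$, the denominator is positive, $\gamma_{js}\in[0,1]$, and $\gamma_{js}$ is nondecreasing in $s$.
Given the history, the $Q$-law of $\xi_b$ has density $\gamma_{js}/c$ at $(j,s)$ and $1/c$ at the blank with respect to its $P$-law, where
\[
c=1-\varepsilon\sum_{j,s}r_j\lambda_s(1-\gamma_{js})\ge1/2.
\]
Let $\phi(x)=x\log x-x+1$, which is nonnegative and decreasing on $[0,1]$.
The relative entropy between these two laws is
\begin{equation}\label{eq:kl1}
\frac\varepsilon c\sum_{j,s}r_j\lambda_s\gamma_{js}\log\gamma_{js}-\log c
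=\varepsilon\sum_{j,s}r_j\lambda_s\phi(\gamma_{js})+O(\varepsilon^2).
\end{equation}
Here and below, the constant in $O(\cdot)$ depends only on $R$.

For $T_g\xi_b$, offers with $s\ne g$ keep their probabilities.
The blank has probabilities $1-\varepsilon\beta/c$ under $Q$ and $1-\varepsilon\beta'$ under $P$, where $\beta=\sum_{j,s\ne g}r_j\lambda_s\gamma_{js}$ and $\beta'=\sum_{j,s\ne g}r_j\lambda_s$.
It contributes $\varepsilon(\beta'-\beta)+O(\varepsilon^2)$.
The relative entropy for $T_g\xi_b$, given the history, is therefore
\begin{equation}\label{eq:kl2}
\varepsilon\sum_{j,s\ne g}r_j\lambda_s\phi(\gamma_{js})+O(\varepsilon^2).
\end{equation}

\emph{Step 3: summing over draws.}
Define
\[
\kappa_s=\lambda_s\,\varepsilon\sum_{b=1}^L\E_Q\sum_jr_j\phi(\gamma_{js})\ge0,
\]
where $\gamma_{js}$ is evaluated at the history $\xi_{<b}$.
The ratio $\kappa_s/\lambda_s$ is nonincreasing in $s$.
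The relative entropy of $Q$ with respect to $P$ is $-\log P(A)$, so the chain rule and \eqref{eq:kl1} give
\[
-\log P(A)=\sum_s\kappa_s+O(\varepsilon).
\]
Since $Q(T_g\xi\in A)=1$, the relative entropy between the laws of $T_g\xi$ under $Q$ and $P$ is at least $-\log P(T_g\xi\in A)$.
Apply the chain rule to it.
The law under $P$ is a product, so by convexity each term can only increase when we condition on $\xi_{<b}$ instead of $T_g\xi_{<b}$.
By \eqref{eq:kl2},
\[
-\log P(T_g\xi\in A)\le\sum_{s\ne g}\kappa_s+O(\varepsilon).
\]
The vector $\kappa$ is bounded as $L\to\infty$.
Let $\theta$ be a subsequential limit of $\kappa/\log(1/u)$.
By \eqref{eq:limits}, $\theta\in\mathcal S^A$ and $\log(1/u_g)\le(1-\theta_g)\log(1/u)$.
If membership in $\mathcal D$ depends only on who adopts, $\gamma_{js}$ does not depend on $s$, and $\theta=\lambda$.
\end{proof}

\section{Identification proofs}\label{app:proofs}

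Write $P_i$ and $E_i$ for probability and expectation for a fixed unit $i\in I$, conditional on $G_i=\infty$.
The next lemma is the familiar monotonicity of concave distortions under conditional expectation, in the form needed for a pooled regression.

\begin{lemma}\label{lem:reg}
Suppose Assumptions~\ref{as:pt} and~\ref{as:comp} hold, and list the states of positive probability in any order.
If $\psi$ is concave on $[0,1]$ with $\psi(0)=\psi(1)=0$, then
\[
\frac1{|I|}\sum_{i\in I}\int\psi\big(P_i(y_i(\G_{-i})\le c)\big)\,dc\ \ge\ \sum_{k<J}d_k\psi(F_k).
\]
\end{lemma}

\begin{proof}
Set $F_0=0$, $F_J=1$, and $\omega(k)=\{\psi(F_k)-\psi(F_{k-1})\}/(F_k-F_{k-1})$.
Then $\omega$ is nonincreasing.
By Assumption~\ref{as:comp}, state $k$ has $P_i$-probability $F_k-F_{k-1}$, so $E_i[\omega(H^1_{it})]=0$.
Among events $C$ of a given probability $u$, the value $E_i[\omega(H^1_{it})\1_C]$ is at most what results from placing mass $u$ on the lowest states.
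That quantity is the linear interpolant of $\psi$ through the points $F_k$, evaluated at $u$, and it is at most $\psi(u)$.
Taking $C=\{y_i(\G_{-i})\le c\}$ and integrating over $c$ gives
\[
\int\psi\big(P_i(y_i(\G_{-i})\le c)\big)\,dc\ge-E_i[\omega(H^1_{it})\,y_i(\G_{-i})].
\]
The right side averages over $i$ to $-\sum_k\{\psi(F_k)-\psi(F_{k-1})\}m_k=\sum_{k<J}d_k\psi(F_k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
Let $\mathcal S$ be the set for the case considered, and fix $a\in\mathbb R_+^{\mathcal K}$.
Define $\psi_a(0)=0$ and
\[
\psi_a(u)=\min_{\theta\in\mathcal S}\sum_ga_g(u^{1-\theta_g}-u),\qquad 0<u\le1.
\]
On $(0,1]$ this is a minimum of nonnegative concave functions.
Thus $\psi_a$ is concave on $[0,1]$, and $\psi_a(1)=0$.

For each $i$ and $c$, the set $\mathcal D=\{y_i\le c\}$ has the closure property in Lemma~\ref{lem:star} in case (i), and those in Lemma~\ref{lem:ordered} in cases (ii) and (iii).
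Hence $\sum_ga_g(u_g-u)\ge\psi_a(u)$.
This also holds for $u\in\{0,1\}$, since $u_g\ge u$.
By Assumptions~\ref{as:pt} and~\ref{as:comp},
\[
\tau_g=\frac1{|I|}\sum_{i\in I}\int\big\{P_i(y_i(\G^{0,g}_{-i})\le c)-P_i(y_i(\G_{-i})\le c)\big\}\,dc.
\]
Lemma~\ref{lem:reg} therefore gives
\begin{equation}\label{eq:support}
a^\top\tau\ge\sum_{k<J}d_k\psi_a(F_k)=\min_{v\in\Theta(\mathcal S)}a^\top v.
\end{equation}
The set $\Theta(\mathcal S)$ is closed and convex, because $\mathcal S$ is compact and convex and $x\mapsto F_k^{1-x}$ is convex.
It is also closed under adding nonnegative vectors.
It is thus the intersection of the half-spaces in \eqref{eq:support}, and it contains $\tau$.

For a finer mapping $H'$ with regression $m'$, the conditional mean of $m'(H')$ given $H^1_{it}$ is $m(H^1_{it})$.
Lemma~\ref{lem:reg}, applied with $m'(H')$ in place of $y_i$, shows that the minimum in \eqref{eq:support} is at least as large for $H'$ as for $H^1_{it}$, for every $a$.
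\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Step 1: a nested division.}
For $\theta^1,\dots,\theta^{J-1}\in\mathcal S$, write $z^k=\theta^k\log(1/F_k)$ and
\[
\ell_g=\sum_{k<J}d_k(F_k^{1-\theta_g^k}-F_k)=\sum_{k<J}d_kF_k\{\exp(z^k_g)-1\}.
\]
On the nonempty compact set of choices with $\ell\le v$, minimize $\sum_g\ell_g$.
We claim that the minimizer satisfies $z^k\ge z^{k+1}$ coordinatewise.

Suppose this fails for some $k$.
Then $U=(z^{k+1}-z^k)_+$ is nonzero.
So is $V=(z^k-z^{k+1})_+$, because $z^k$ has the larger coordinate sum.
Let $\delta=U/\|U\|_1-V/\|V\|_1$, and replace the pair by
\[
z^k+\frac{\epsilon\delta}{d_kF_k},\qquad z^{k+1}-\frac{\epsilon\delta}{d_{k+1}F_{k+1}}.
\]
The coordinate sums are unchanged.
For small $\epsilon>0$, each new vector is a convex combination of the old one, $z^k\vee z^{k+1}$, and $z^k\wedge z^{k+1}$.
In all three cases, the cone generated by $\mathcal S$ is convex and closed under coordinatewise maxima and minima, so the new pair is admissible.
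If $\delta_g=0$, then $\ell_g$ is unchanged.
Otherwise its derivative at $\epsilon=0$ is $\delta_g\{\exp(z^k_g)-\exp(z^{k+1}_g)\}<0$.
This contradicts minimality.

\emph{Step 2: the ring model.}
Let $\zeta_{gk}=z^k_g/\lambda_g$, which is nonincreasing in $k$.
Let the stratum consist of one unit with neighbors $j=1,\dots,n^2$ at distances $j/n$; independent copies give a stratum of any size.
Adoption dates are i.i.d.\ with $r_j=1/n$, so $\Pr(G_j=g)=\lambda_g/n+O(n^{-2})$.
Define $R\in\{1,\dots,J\}$ by requiring, for $k<J$, that
\[
R\le k\iff\text{there are no $j$ and $g\in\mathcal K$ with $G_j=g$ and $j/n\le\zeta_{gk}$}.
\]
These events are nested by Step 1.
Take $R$ as the mapping and $m_R$ as the response.
The response is monotone.
It is accumulating for $\mathcal S^A$, where $\zeta_{gk}$ is nonincreasing in $g$, and current for $\mathcal S^C$, where $\zeta_{gk}$ does not depend on $g$.
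The fitted values are $m_k$, and
\[
\Pr(R\le k)=\prod_j\Big(1-\sum_g\Pr(G_j=g)\1\{j/n\le\zeta_{gk}\}\Big)\to\exp\Big(-\sum_gz^k_g\Big)=F_k.
\]
Withholding cohort $g$ removes its term from the sums, so the limit becomes $F_k\exp(z^k_g)$.
Hence $\tau_g\to\ell_g\le v_g$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:h0}]
Use the ring model for $\mathcal S^C$, with radii $\zeta_k=\log(1/F_k)$ and response $m_R$.
Then $\tau_g\to B(\lambda_g)$.
Let $R'$ be the ring variable with radii $\zeta'_k=\log(1/F^0_k)/(1-\lambda_g)$.
These radii are nonincreasing in $k$ and satisfy $\zeta'_k\le\zeta_k$, so $R'\le R$.
Add $n^2$ neighbors that do not affect the response, and let $C$ count those that adopt by $t$.
Let the mapping equal $R$ if $C\ge(1-\lambda_g/2)n$, and $R'$ otherwise.
It is nondecreasing in the set of adopters.

In the realized profile, $C/n\to1$ in probability, so $H^1_{it}=R$ with probability tending to one.
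This gives the limits $m_k$ and $F_k$.
After cohort $g$ is withheld, $C/n\to1-\lambda_g$, so the mapping equals $R'$ with probability tending to one.
Therefore $F_k^{0,g}\to\exp\{-(1-\lambda_g)\zeta'_k\}=F^0_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Let $P_p$ and $E_p$ refer to i.i.d.\ Bernoulli$(p)$ adoption indicators, and write $H$ for the mapping and $y$ for the response.
Since $E_p[m(H)]=E_p[y]$,
\begin{equation}\label{eq:gap}
\tau^{PI}_g-\tau_g=E_{p_0}[y-m(H)].
\end{equation}

(i) Let $C=\sum_{j\in W}D_j$ and $\bar y(s)=E_p[y\mid C=s]$.
Given $C=s$, the adopters in $W$ form a uniform subset of size $s$ under either law, independently of the other neighbors.
Adding one uniformly chosen element shows that $\bar y$ is nondecreasing.
Monotonicity in the neighbors outside $W$ gives $E_{p_0}[y\mid C=s]\le\bar y(s)$.
The binomial family has a monotone likelihood ratio, so the law of $C$ conditional on an interval is stochastically smaller under $p_0$ than under $p$.
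Thus $E_{p_0}[y\mid H]\le m(H)$, and \eqref{eq:gap} is nonpositive.
Moreover, $m(H)$ is a nondecreasing function of $C$, which gives $\tau^{PI}_g\ge0$.

(ii) Sufficiency follows from (i).
For necessity, let $\mathcal A$ be the increasing family of adopter sets with $H=1$, and let $k$ be the smallest size of a member.
Let $\mathcal B\subseteq\mathcal A$ consist of the sets containing a member of size $k$.
For $y=\1_{\mathcal B}$, expression \eqref{eq:gap} equals
\[
P_{p_0}(\mathcal A)\{P_{p_0}(\mathcal B\mid\mathcal A)-P_p(\mathcal B\mid\mathcal A)\}.
\]
As $p_0\to0$, $P_{p_0}(\mathcal B\mid\mathcal A)\to1$, since all members outside $\mathcal B$ have size greater than $k$.
A conservative mapping must therefore have $\mathcal B=\mathcal A$, so all minimal members have size $k$.

Similarly, let $\mathcal B'$ consist of the subsets of the nonmembers of largest size.
For $y=1-\1_{\mathcal B'}$, expression \eqref{eq:gap} equals
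\[
P_{p_0}(\mathcal A^c)\{P_p(\mathcal B'\mid\mathcal A^c)-P_{p_0}(\mathcal B'\mid\mathcal A^c)\}.
\]
Letting $p\to1$ forces $\mathcal B'=\mathcal A^c$, so all maximal nonmembers have the same size.

Let $W$ be the union of the minimal members.
Membership depends only on the intersection with $W$, so the maximal nonmembers among subsets of $W$ also have a common size.
Label $W=\{1,\dots,q\}$ with $w_1\ge\dots\ge w_q$.
Neighbor $q$ belongs to a minimal member, which has size $k$.
For $k\le j\le q$, the set $\{1,\dots,k-1,j\}$ has at least the weight of that member and so belongs to $\mathcal A$.
Thus $\{1,\dots,k-1\}$ is a maximal nonmember within $W$, and the common size is $k-1$.
A subset of $W$ is consequently a member exactly when it has at least $k$ elements.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dep}]
The proof of Theorem~\ref{thm:bounds} uses the adoption law only through the inequalities for $u$ and $u_g$ under $P_i$, with $\mathcal D=\{y_i\le c\}$.
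We verify them.

(i) Conditioning on $G_i=\infty$ means that $i\notin O_s$ for every $s$, so the sets $O_s$ remain independent.
Let $A_g$ be the event that the profile generated without $O_g$ lies in $\mathcal D$.
Since the response is accumulating,
\[
\{\G_{-i}\in\mathcal D\}\subseteq A_g\subseteq\{\G^{0,g}_{-i}\in\mathcal D\}.
\]
For $K\ge2$ independent variables and events $A_g$ that do not depend on the $g$th variable, the Loomis--Whitney inequality states that $\Pr(\bigcap_gA_g)^{K-1}\le\prod_g\Pr(A_g)$ \citep{finner}.
Hence $u^{K-1}\le\prod_gu_g$.
The case $K=1$ and the construction of $\theta$ are as in Lemma~\ref{lem:star}.

(ii) Let $M=\sum_{s\in\mathcal K}N_s$.
Given $G_i=\infty$, the adopters by $t$ form a uniform subset of the other units of size $M$.
After withholding, they form a uniform subset of size $M-N_g$.
If a family of sets is closed under taking subsets and contains a fraction $q_j$ of the sets of size $j$, then $q_j^k\ge q_k^j$ for $j\le k$ \citep{bt}.
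This gives $u_g\ge u^{1-N_g/M}$ whenever $u>0$.
\end{proof}

\end{document}
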